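\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
  \newtheorem{thm}{Theorem}[section]
  \newtheorem{lem}[thm]{Lemma}
  \newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
  \newtheorem{defi}[thm]{Definition}
  \newtheorem{ex}[thm]{Example}
  \newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\esup}{\operatornamewithlimits{ess.sup}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}

\title{Max-plus Recurrence and Risk-sensitive Control\\
on Exponentially Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed time interval, minimizing the expected integral of $e^{\theta l}$
along a diffusion with noise of size $\theta^{-1/2}$ leads, as
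$\theta\to\infty$, to a max-plus control problem. This paper identifies the
limit for horizons of length $e^{\lambda\theta}$ and for the long-run average
cost. It is an infimum over those supersolutions of the stationary
quasivariational inequality which satisfy a max-plus form of Poincar\'e
recurrence. The data are periodic, the noise is nondegenerate, and one
component of the control is a drift of arbitrary direction and of size at most
$\kappa$. Nothing is assumed about stability or the number of attractors. For
each $\lambda$, convergence is proved for all but countably many $\kappa>0$,
and in dimension one for every $\kappa\ge0$. For $\kappa=0$ in higher
dimensions, the formula is a lower bound and is the limit as
$\theta\to\infty$ and then $\kappa\downarrow0$. An application is given to the
least fraction of time that a controlled diffusion can spend in an open set.
\end{abstract}

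\section{Introduction}

Large deviation limits turn probabilities into max-plus probabilities, for
which $a\oplus b=\max\{a,b\}$ takes the place of addition. On a bounded time
interval the resulting calculus describes small random perturbations
accurately, with or without control. See \cite{F04}, \cite{FKS10}. Over very
long times it loses information. Rare transitions are then repeated many
times, and the balance between them decides where the process is found. The
purpose of this paper is to find what must be added to max-plus stochastic
control to account for this balance.

Two results without control show the difference. Let $X(s)$ solve
\[
 dX(s)=f(X(s))\,ds+\theta^{-1/2}\sigma(X(s))\,dB(s),\qquad X(0)=x,
\]
on the torus $\T^n=\R^n/\mathbb Z^n$, where $B$ is a Brownian motion and the
noise is nondegenerate.

\medskip
\noindent\textbf{Case 1} (fixed horizon). If $\xi$ solves
$\dot\xi=f(\xi)+\sigma(\xi)v$, $\xi(0)=x$, then \cite{F04}
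\[
 \lim_{\theta\to\infty}\theta^{-1}\log E\int_0^Te^{\theta l(X(s))}ds
 =\sup_{v}\Big\{\max_{s\le T}l(\xi(s))-\frac12\int_0^T|v|^2ds\Big\}.
\]
The right side is the max-plus expectation of a max-plus additive cost.

\medskip
\noindent\textbf{Case 2} (long-run average). Let $\pi_\theta$ be the
invariant law. If the limit sets of $\dot\xi=f(\xi)$ lie in finitely many
Freidlin--Wentzell equivalence classes, then
\[
 \lim_{\theta\to\infty}\theta^{-1}\log\int e^{\theta l}\,d\pi_\theta
 =\max_x\{l(x)-I(x)\},
\]
where $I$ is found by minimizing over trees on the set of classes
\cite[Chap.\,6]{FW12}. The function $I$ solves a stationary Hamilton--Jacobi
equation. That equation has many solutions in general, and the trees select
one of them. See \cite{GH26} for a recent account from this point of view.

\medskip
We consider the problem in which $f$, $\sigma$ and $l$ depend on a control
$u(s)$, with value
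\begin{equation}\label{intro_value}
 \Psi_\theta(x;T)=\inf_{u(\cdot)}E\int_0^Te^{\theta l(X(s),u(s))}ds .
\end{equation}
Fleming, Kaise and Sheu \cite{FKS10} proved the controlled version of Case 1:
$\theta^{-1}\log\Psi_\theta(x;T)$ tends to a max-plus value $V(x;T)$, which
solves a quasivariational inequality (QVI). In their last section they
introduced $V_\infty=\lim_{T\to\infty}V(\cdot\,;T)$ and the stationary QVI.
However, $V_\infty$ does not describe the stochastic problem in the long run
(Example \ref{ex}). Nor can the trees of Case 2 be used directly. An optimal
feedback depends on $\theta$ and may be discontinuous, and the controller
decides which attractors there will be.

We prove a controlled version of Case 2, together with the intermediate time
scales. The result (Theorem \ref{main}) has the form
\begin{equation}\label{intro_lim}
 \lim_{\theta\to\infty}\theta^{-1}\log\Psi_\theta(x;e^{\lambda\theta})
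 =V^\lambda(x),\qquad\lambda>0.
\end{equation}
The limit is an infimum over those supersolutions $W$ of the stationary QVI
which are \emph{$\lambda$-recurrent} (Definition \ref{def_rec}). For the
optimal long-run average cost $\rho_\theta$ it becomes (Theorem \ref{erg})
\begin{equation}\label{intro_erg}
 \lim_{\theta\to\infty}\theta^{-1}\log\rho_\theta
 =\inf\big\{\min_xW(x)\,;\ W\text{ is a recurrent supersolution}\big\}.
\end{equation}
Without the word ``recurrent'' the right side would be $\min V_\infty$.

We assume that the data are periodic and the noise is nondegenerate. We also
suppose that one component of the control is an additive drift $w$ with
$|w|\le\kappa$. The limits \eqref{intro_lim}, for each $\lambda$, and
\eqref{intro_erg} are proved for all but countably many $\kappa>0$. The number
$\kappa$ may be small, so the controller need not be able to overcome the
natural drift. The general periodic problem of \cite{FKS10} is the case
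$\kappa=0$. There our formulas are lower bounds, and they are the exact limits
when $\theta\to\infty$ is followed by $\kappa\downarrow0$. If $n=1$, the
limits hold for every $\kappa\ge0$.

Earlier small noise results for controlled diffusions concern other regimes.
Escape from a given domain is treated in \cite{FT81}, \cite{DM97}, and
path-dependent problems on a fixed horizon in \cite{CN26}. The infinite
horizon theory of \cite{FM95} is for the exponential of an integral, under
stability assumptions. In \cite{ABB18} and \cite{KD24} the long-run average of
a non-exponential cost is minimized, so that the limit depends on where the
process concentrates. The cost \eqref{intro_value} also depends on all the
exponentially small occupation probabilities.

Section 2 defines recurrence and states the main theorem. The lower bound is
proved in Section 3, where the rate function of the occupation measures of
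arbitrary controls is shown to be a $\lambda$-recurrent supersolution. In
Section 4 controls are built from any such supersolution. Four known ideas are
used in these sections. They are chains with small jumps \cite{C78},
\cite{R81}, the balance of exponents across the cuts of a graph \cite{SS91},
the drift of a conditioned Brownian motion \cite{Fo85}, and control with a
guide \cite{KS88}. Section 5 treats the long-run average, the time spent in an
open set, and degenerate noise. Section 6 is devoted to dimension one.

\section{Max-plus control on long time horizons}
\subsection{Problem formulation and preliminaries}

For $\kappa\ge0$, the controls $u=(u',w)$ take values in
$U_\kappa=U\times\{w\in\R^n\,;\,|w|\le\kappa\}$. The state satisfies
\begin{equation}\label{sde}
 dX(s)=f(X(s),u(s))\,ds+\theta^{-1/2}\sigma(X(s),u(s))\,dB(s),\qquad X(0)=x,
\end{equation}
with a $d$-dimensional Brownian motion $B$. Except where the contrary is said,
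we assume:
\begin{enumerate}
\item[(A1)] $U\subset\R^m$ is compact, $f(x,u)=b(x,u')+w$ and
 $\sigma(x,u)=\sigma(x,u')$.
\item[(A2)] $b$, $\sigma$ and $l=l(x,u)$ are of class $C^1$ and
 $\mathbb Z^n$-periodic in $x$.
\item[(A3)] $a=\sigma\sigma^T$ satisfies $ap\cdot p\ge\nu|p|^2$ for some
 $\nu>0$ and all $p\in\R^n$.
\end{enumerate}
We regard $x$ as a point of $\T^n$. Let $\Psi^\kappa_\theta(x;T)$ be the
infimum \eqref{intro_value} over progressively measurable $U_\kappa$-valued
controls. It does not depend on the reference probability system
\cite[Section IV.7]{FS06}. Thus we may use the Brownian filtration for lower
bounds, and additional independent random variables for upper bounds. Put
\[
 H^u(x,p)=f(x,u)\cdot p+\frac12a(x,u)p\cdot p .
\]
We shall use the following finite horizon results.

\begin{thm}[{\cite[Proposition 4.6 and Theorems 4.9, 5.1, 6.3]{FKS10}}]
\label{fks}
The max-plus value $V(x;T)$ is bounded, and is nondecreasing in $T$. For each
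$T>0$, $\theta^{-1}\log\Psi^\kappa_\theta(x;T)\to V(x;T)$ uniformly in $x$.
The function $Z(t,x)=V(x;T-t)$ is a Lipschitz viscosity solution of
\[
 \min_{u\in U_\kappa}\max\{Z_t+H^u(x,\nabla Z),\,l(x,u)-Z\}=0,\qquad
 Z(T,x)=\min_{u\in U_\kappa}l(x,u).
\]
It lies below every bounded continuous viscosity supersolution whose terminal
values are at least $Z(T,\cdot)$.
\end{thm}

We borrow a term from $H$-infinity control for the stationary supersolutions.

\begin{defi}
A lower semicontinuous $W:\T^n\to(-\infty,\infty]$, not identically $\infty$,
is a \emph{storage function} if
\begin{equation}\label{storage}
 \min_{u\in U_\kappa}\max\{H^u(x,\nabla\varphi(x)),\,l(x,u)-W(x)\}\le0
\end{equation}
whenever $\varphi$ is smooth and $W-\varphi$ has a finite local minimum at
$x$.
\end{defi}

\begin{lem}\label{lip}
A storage function $W$ is finite and Lipschitz with constant
$L=2\nu^{-1}\max_{\T^n\times U_\kappa}|f|$, and
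$W(x)\ge\min_{U_\kappa}l(x,\cdot)$. The function
$V_\infty=\lim_{T\to\infty}V(\cdot\,;T)$ is the least storage function.
\end{lem}
\noindent\textit{Proof.} By (A3), $H^u(x,p)\le0$ implies $|p|\le L$. Hence for
$L'>L$ the minimum of $z\mapsto W(z)+L'|z-y|$ on $\R^n$ can only be attained
at $z=y$. This gives the Lipschitz bound. To get $W\ge\min l$, apply
\eqref{storage} at a minimum point of $W(z)+|z-x|^2/\eps$ and let $\eps\to0$.
Theorem \ref{fks} now gives $V(\cdot\,;T)\le W$. Finally, $V_\infty$ satisfies
\eqref{storage} because an increasing limit of continuous viscosity
supersolutions is a supersolution. \qed

\subsection{Recurrent storage functions and the limit theorem}

Fix a storage function $W$. An \emph{arc} consists of a measurable control
$u:[0,1]\to U_\kappa$, a disturbance $v\in L^2([0,1];\R^d)$ and a solution
$\xi$ of
\begin{equation}\label{ode}
 \dot\xi(t)=f(\xi(t),u(t))+\sigma(\xi(t),u(t))v(t),\qquad0\le t\le1 .
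\end{equation}
Its \emph{action} is $\frac12\int_0^1|v|^2dt$ and its \emph{height} is
\begin{equation}\label{height}
 \esup_{0\le t\le1}\Big\{\big[W(\xi(t))\oplus l(\xi(t),u(t))\big]
 +\frac12\int_t^1|v(s)|^2ds\Big\}.
\end{equation}
In the payoff of Case 1 the energy already spent is subtracted. In
\eqref{height} the energy still to be spent is added.

\begin{defi}\label{def_rec}
We say that $x$ \emph{leads to} $y$ if for every $\eps>0$ there are arcs
$\xi_1,\dots,\xi_k$, $k\ge1$, each of height less than $W(x)+\eps$, such that
\[
 |x-\xi_1(0)|\le\eps,\qquad|\xi_i(1)-\xi_{i+1}(0)|\le\eps\quad(i<k),\qquad
 |\xi_k(1)-y|\le\eps .
\]
$W$ is \emph{recurrent} if every $x$ leads to itself. For $\lambda>0$, $W$ is
\emph{$\lambda$-recurrent} if every $x$ leads either to itself or to some $y$
with $W(y)\le W(x)-\lambda$. By convention, every storage function is
$0$-recurrent.
\end{defi}

The definition has the following meaning. Think of $e^{-\theta W(x)}$ as the
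time spent near $x$ per unit of cost. To complete an arc with frequency
$e^{-\theta h}$, the process must be on the arc at time $t$ with frequency
$\exp\{-\theta(h-\frac12\int_t^1|v|^2ds)\}$. This is compatible with the time
and the cost available when $h$ is at least the height. The mass which passes
through $x$ must then come back, or collect at a place where it stays until
the horizon is reached.

For $\lambda\ge0$ define
\begin{equation}\label{flood}
 W^\lambda(x)=\inf_\gamma\Big\{\max_{0\le t\le1}W(\gamma(t))\oplus
 \big(W(\gamma(1))+\lambda\big)\Big\},
\end{equation}
where $\gamma$ runs over the continuous paths with $\gamma(0)=x$. If the graph
of $W$ is flooded, $W^\lambda(x)$ is the least water level at which $x$
belongs to a lake of depth at least $\lambda$. Our limit function is
\begin{equation}\label{limit}
 V^\lambda_\kappa(x)=\inf\{W^\lambda(x)\,;\ W\text{ is a
 $\lambda$-recurrent storage function for }U_\kappa\}.
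\end{equation}
By Lemma \ref{lip}, $V^0_\kappa=V_\infty$. Section 3 shows that the set in
\eqref{limit} is never empty.

\begin{thm}\label{main}
Assume \textup{(A1)--(A3)}. Let $\lambda\ge0$, $T_\theta\ge\theta^2$ and
$\theta^{-1}\log T_\theta\to\lambda$.

\noindent\textup{(a)} Let $0\le\kappa<\kappa'$. Along any sequence
$\theta\to\infty$ with $x_\theta\to x$ and $\kappa_\theta\to\kappa$,
\begin{align}
 \liminf\theta^{-1}\log\Psi^{\kappa_\theta}_\theta(x_\theta;T_\theta)
 &\ge V^\lambda_\kappa(x),\label{lower}\\
 \limsup\theta^{-1}\log\Psi^{\kappa'}_\theta(x_\theta;T_\theta)
 &\le V^\lambda_\kappa(x).\label{upper}
\end{align}
\textup{(b)} There is an at most countable set $\mathcal N_\lambda$ such that,
for $\kappa\in(0,\infty)\setminus\mathcal N_\lambda$,
\[
 \lim_{\theta\to\infty}\theta^{-1}\log\Psi^\kappa_\theta(x;T_\theta)
 =V^\lambda_\kappa(x)\quad\text{uniformly on }\T^n .
\]
\textup{(c)} For every $\kappa\ge0$, the upper and the lower limit of
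$\theta^{-1}\log\Psi^{\kappa'}_\theta(x;T_\theta)$ as $\theta\to\infty$ both
tend to $V^\lambda_\kappa(x)$ as $\kappa'\downarrow\kappa$.
\end{thm}

\begin{rem}
For $n\ge2$ we do not prove convergence at $\kappa=0$ or at
$\kappa\in\mathcal N_\lambda$. The margin $\kappa'-\kappa$ in \eqref{upper} is
used only in Lemma \ref{track}.
\end{rem}

\section{Occupation measures and the lower bound}

In this section we prove \eqref{lower}. Write $x_0$ for the limit of
$x_\theta$. Take a subsequence which realizes the lower limit, and controls
adapted to the Brownian filtration whose costs are at most
$2\Psi^{\kappa_\theta}_\theta(x_\theta;T_\theta)$. Extend them by a constant
control after time $T_\theta$. Put
\[
 \alpha=\theta^2/T_\theta\le1,\qquad
 J=E\int_0^\infty e^{-\alpha s}e^{\theta l(X(s),u(s))}ds .
\]
Then $\theta^{-1}\log\alpha\to-\lambda$, and $\theta^{-1}\log J$ is bounded.
We may suppose that $\theta^{-1}\log J\to c$. The times after $T_\theta$
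contribute at most $e^{-\theta^2+O(\theta)}$ to $J$. So it is enough to prove
\begin{equation}\label{goal}
 V^\lambda_\kappa(x_0)\le c .
\end{equation}

Define a finite measure $\mu=\mu_\theta$ on $\T^n\times U_{\kappa_\theta}$ by
\[
 \int g\,d\mu=\frac1JE\int_0^\infty e^{-\alpha s}g(X(s),u(s))\,ds .
\]
Note that $\int e^{\theta l}d\mu=1$ and that the total mass is
$1/(\alpha J)$. Since $\T^n$ is compact, along a further subsequence the
$x$-marginals of $\mu$ satisfy a large deviation principle with speed $\theta$
\cite[Lemma 4.1.23]{DZ98}. Let $W$ be the rate function. It is lower
semicontinuous, with minimum $c-\lambda$. By Varadhan's lemma,
\begin{equation}\label{varadhan}
 \theta^{-1}\log\int e^{\theta\varphi(x)}d\mu\to\max(\varphi-W),
 \qquad\varphi\in C(\T^n).
\end{equation}

\begin{lem}
$W$ is a storage function for $U_\kappa$.
\end{lem}
\noindent\textit{Proof.} We may suppose that $\varphi$ is smooth on $\T^n$ and
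that $W-\varphi$ has the strict global minimum $0$ at $\hat x$. It\^o's
formula for $e^{-\alpha s+\theta\varphi(X(s))}$ gives
\[
 \int e^{\theta\varphi}\Big\{\theta H^u(x,\nabla\varphi)
 +\frac12\tr(aD^2\varphi)-\alpha\Big\}d\mu
 =-J^{-1}e^{\theta\varphi(x_\theta)}\le0 .
\]
Let $\tilde\mu$ be the probability measure proportional to
$e^{\theta\varphi}\mu$. Then $\int H^u(x,\nabla\varphi)\,d\tilde\mu\le
C/\theta$. The normalizing constant is $e^{o(\theta)}$ by \eqref{varadhan},
and the $x$-marginal of $\tilde\mu$ concentrates at $\hat x$. For $\delta>0$,
\[
 \tilde\mu(l>\varphi+\delta)\le e^{-\theta\delta+o(\theta)}
 \int e^{\theta l}d\mu\to0 .
\]
Thus any weak limit of $\tilde\mu$ is carried by the pairs $(\hat x,u)$ with
$u\in U_\kappa$ and $l(\hat x,u)\le W(\hat x)$. Under this limit the mean of
$H^u(\hat x,\nabla\varphi(\hat x))$ is nonpositive. This proves
\eqref{storage}. \qed

\medskip
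In particular $W$ is continuous, and \eqref{varadhan} with $\varphi=W$ gives
\begin{equation}\label{mass}
 \int e^{\theta(W\oplus l)}d\mu\le e^{o(\theta)} .
\end{equation}

We next cut the process into pieces of unit length. Fix
$s_0=s_0(\theta)\in[0,1]$. On $\Omega'=\{0,1,\dots\}\times\Omega$ consider the
finite measure
\[
 Q=J^{-1}\sum_{k\ge0}e^{-\alpha k}\,\delta_k\otimes P .
\]
On the $k$-th copy of $\Omega$, shift time by $s_0+k$ in $X$, $u$, the
increments of $B$ and the filtration. Under $Q$ we use the same letters for
the shifted objects on $[0,1]$. For $g\ge0$,
\begin{equation}\label{Qmu}
 \int_{\Omega'}\int_0^1g(X(t),u(t))\,dt\,dQ\le e^2\int g\,d\mu .
\end{equation}

\begin{lem}\label{arc}
Let $K,K'\subset\T^n$ be Borel sets and $G=\{X(0)\in K,\ X(1)\in K'\}$.
Suppose that $Q(G)\ge e^{-\theta(h+o(1))}$ along a subsequence. Then for every
$\eps>0$ there is an arc of height less than $h+\eps$ which starts in $K$ and
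ends within $\eps$ of $K'$.
\end{lem}
\noindent\textit{Proof.} Let $\tilde Q=Q(\cdot\cap G)/Q(G)$, with expectation
$\tilde E$. Let $Z_t\in[0,1]$ be the conditional probability of $G$ given $k$
and the past up to time $t$. It is a Brownian martingale,
$dZ=\zeta\cdot dB$. Under $\tilde Q$ it is positive and $Z_1=1$. Put
$v=\theta^{-1/2}\zeta/Z$. By Girsanov's theorem,
$\tilde B=B-\theta^{1/2}\int_0^\cdot v\,ds$ is a $\tilde Q$-Brownian motion,
and
\begin{gather}
 dX=(f+\sigma v)\,dt+\theta^{-1/2}\sigma\,d\tilde B,\label{tilt}\\
 -\log Z_t=\theta^{1/2}\int_t^1v\cdot d\tilde B
 +\frac\theta2\int_t^1|v|^2ds .\label{logZ}
\end{gather}
For a nonnegative random variable $g_t$ known at time $t$, we have
$\tilde E[g_t/Z_t]\le Q(G)^{-1}\int g_t\,dQ$. By localization, $Z\le1$ and
Jensen's inequality,
\[
 \frac\theta2\tilde E\int_0^1|v|^2ds\le\tilde E\log\frac1{Z_0}
 \le\log\frac{Q(\Omega')}{Q(G)}=O(\theta).
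\]
Hence $\theta^{-1/2}\int v\cdot d\tilde B$ and
$\theta^{-1/2}\int\sigma\,d\tilde B$ tend to $0$ uniformly, in
$\tilde Q$-probability. Also, by \eqref{mass} and \eqref{Qmu},
\[
 \tilde E\int_0^1Z_t^{-1}e^{\theta(W\oplus l)(X(t),u(t))}dt
 \le e^{\theta(h+o(1))}.
\]
By Markov's inequality, \eqref{tilt} and \eqref{logZ}, we can choose for each
large $\theta$ one sample point in $G$ with the following properties: $v$ is
bounded in $L^2$ independently of $\theta$, and
\begin{gather}
 \sup_{t\le1}\Big|X(t)-X(0)-\int_0^t\{f(X,u)+\sigma(X,u)v\}\,ds\Big|=o(1),
 \label{approx}\\
 \int_0^1\exp\theta\Big\{(W\oplus l)(X(t),u(t))
 +\frac12\int_t^1|v|^2ds\Big\}dt\le e^{\theta(h+o(1))}.\label{expint}
\end{gather}

Let $D$ be the set of $t$ at which the expression in braces in \eqref{expint}
exceeds $h+\eps/2$. Then $\eta=|D|+\theta^{-1}\to0$. We make three changes.
Project the component $w$ of $u$ onto the ball of radius $\kappa$. On $D$,
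replace $u(t)$ by a measurably chosen minimizer of $l(X(t),\cdot)$ on
$U_\kappa$, so that $l\le W$ there by Lemma \ref{lip}. On $[0,\eta]$, replace
$v$ by $0$. Call the results $\bar u$, $\bar v$.

Because $v$ is bounded in $L^2$, \eqref{approx} remains true for $\bar u$,
$\bar v$. By Gronwall's inequality, the solution $\xi$ of \eqref{ode} for
$\bar u$, $\bar v$ with $\xi(0)=X(0)$ satisfies $\sup|\xi-X|=o(1)$. For any
$t$ there is $t'\notin D$ in the interval of length $\eta$ which ends at
$\max\{t,\eta\}$. Then $|X(t)-X(t')|=o(1)$ uniformly in $t$, and
$\int_t^1|\bar v|^2\le\int_{t'}^1|v|^2$. Therefore
\[
 W(\xi(t))+\frac12\int_t^1|\bar v|^2ds\le h+\frac\eps2+o(1),
 \qquad0\le t\le1 .
\]
The same bound holds with $l(\xi(t),\bar u(t))$ in place of $W(\xi(t))$. On
$D$ this follows from the choice of $\bar u$, and off $D$ from the definition
of $D$. For large $\theta$, $\xi$ is the required arc. \qed

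\medskip
\noindent\textit{Proof of \eqref{goal}.} Fix $x\in\T^n$ and $\eps>0$.
Partition $\T^n$ into Borel sets $K_1,\dots,K_N$ of diameter at most $\eps$,
with $x$ in the interior of $K_1$. Put
\[
 Q_{ij}=Q(X(0)\in K_i,\ X(1)\in K_j),\qquad m_i=\sum_jQ_{ij},
\]
and let $r_j=J^{-1}P(X(s_0)\in K_j)$ be the part of $m_j$ which comes from
$k=0$. Then $m_j=r_j+e^{-\alpha}\sum_iQ_{ij}$. Summing over a set $A$ of
indices, we obtain the balance
\begin{equation}\label{balance}
 \sum_{j\in A}r_j+e^{-\alpha}\sum_{i\notin A,\,j\in A}Q_{ij}
 =e^{-\alpha}\sum_{i\in A,\,j\notin A}Q_{ij}
 +(1-e^{-\alpha})\sum_{i\in A}m_i .
\end{equation}
Once $s_0$ has been chosen, pass to a subsequence along which all the limits
$q_{ij}=-\lim\theta^{-1}\log Q_{ij}\in(-\infty,\infty]$ exist. This does not
change $W$. Given a level $h$, call $(i,j)$ an \emph{edge} if $q_{ij}\le h$.
Call $i$ a \emph{sink} if $q_{ij}\le h-\lambda$ for some $j$. By Lemma
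\ref{arc}, each edge gives an arc of height less than $h+\eps$, and each sink
$i$ gives a point $y\in K_i$ with $W(y)<h-\lambda+\eps$. Since
$1-e^{-\alpha}=e^{-\theta(\lambda+o(1))}$, we have the following consequence
of \eqref{balance}.
\begin{quote}
$(*)$ If the left side of \eqref{balance} is at least $e^{-\theta(h+o(1))}$
and no edge leaves $A$, then $A$ contains a sink.
\end{quote}
Let $A'$ be the set of indices which can be reached from $1$ by one or more
edges.

We first show that $W$ is $\lambda$-recurrent. Take $h=W(x)$. The average of
$m_1$ over $s_0\in[0,1]$ is at least $\mu(K_1\times U_{\kappa_\theta})$, which
is at least $e^{-\theta(h+o(1))}$. So we can choose $s_0$ such that some edge
starts at $1$. If $1\in A'$, there is a cycle of edges through $1$. If not,
$(*)$ applies to $A'$, and a path of edges goes from $1$ to a sink. In either
case we obtain arcs of height less than $W(x)+\eps$, with gaps at most
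$2\eps$, which join $x$ to a point $y_\eps$. Either $y_\eps=x$ or
$W(y_\eps)<W(x)-\lambda+\eps$. A limit point of $y_\eps$ as $\eps\to0$ has the
property required in Definition \ref{def_rec}.

Next take $x=x_0$, $h=c$ and $s_0=0$. For large $\theta$,
$r_1=1/J=e^{-\theta(c+o(1))}$. Hence $(*)$ applies to $A'\cup\{1\}$, and a
path of edges, possibly empty, goes from $1$ to a sink. Join the corresponding
arcs by segments. This gives a continuous path from $x_0$ on which
$W\le c+(1+2L)\eps$, and at whose end $W<c-\lambda+\eps$. Therefore
$W^\lambda(x_0)\le c$, which proves \eqref{goal}. \qed

\section{Control with a guide and the upper bound}

Throughout this section $W$ is a $\lambda$-recurrent storage function for
$U_\kappa$. We construct a process $Y$, the guide, which follows \eqref{sde}
but makes small jumps at integer times. The jumps reduce $Y$ to a Markov chain
with a fixed finite number of states. The errors in the exponents of this
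chain can then be made small compared with the reciprocal of that number, and
so they do not accumulate. The true state is kept close to $Y$ by means of the
margin $\kappa'-\kappa$.

\subsection{Controls on a unit time interval}

For a solution $Y$ of \eqref{sde} with a $U_\kappa$-valued control, put
\[
 \cC=\int_0^1e^{\theta l(Y(t),u(t))}dt+\max_{0\le t\le1}e^{\theta W(Y(t))}.
\]

\begin{lem}\label{hold}
Let $\delta>0$. For all large $\theta$ and every initial point $y$, there is a
control with $E\cC<e^{\theta(W(y)+\delta)}$.
\end{lem}
\noindent\textit{Proof.} Let $\delta'=\delta/5$. Choose a periodic $C^1$
function $\tilde l$ with $W\oplus l-\delta'\le\tilde l\le W\oplus l$. Then $W$
is also a storage function for the cost $\tilde l$. By Theorem \ref{fks} and
Lemma \ref{lip}, for large $\theta$ and all $y$ there is a control with
\[
 E\int_0^2e^{\theta(W\oplus l)(Y(t),u(t))}dt\le e^{\theta(W(y)+2\delta')}.
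\]
Let $\tau_h$ be the first time at which $W(Y)\ge h$. The coefficients are
bounded and $W$ is Lipschitz. So there is $t_0\in(0,1]$, independent of $h$,
of $\theta\ge1$ and of the control, such that $W(Y)\ge h-\delta'$ on
$[\tau_h,\tau_h+t_0]$ with conditional probability at least $1/2$. Hence
\[
 P(\tau_h\le1)\le2t_0^{-1}e^{\theta(W(y)-h+3\delta')}.
\]
Summing over finitely many levels $h\in\delta'\mathbb Z$ gives
$E\cC\le Ce^{\theta(W(y)+4\delta')}$. \qed

\medskip
We call this a \emph{holding control}. It can be taken to be a functional of
the Brownian increments. For fixed $\theta$ and a fixed such functional,
$E\cC$ is continuous in $y$. So finitely many functionals serve for all $y$,
and a holding control can be started at any stopping time.

\begin{lem}\label{attempt}
Let $(\xi,u,v)$ be an arc with action $S$ and height less than $h$, and let
$\delta,\eps>0$. For all large $\theta$ there are a control, with
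$Y(0)=\xi(0)$, and an event $G$ determined by time $1$, such that
$|Y(1)-\xi(1)|\le\eps$ on $G$ and
\[
 P(G)\ge e^{-\theta(S+\delta)},\qquad E\cC\le e^{\theta(h-S+\delta)} .
\]
\end{lem}
\noindent\textit{Proof.} Put $S(t)=\frac12\int_0^t|v|^2ds$ and
$\delta'=\delta/6$. For a small $\eta\in(0,\eps)$, use the control $u(t)$ of
the arc until
\[
 \tau=1\wedge\inf\Big\{t\,;\ |Y(t)-\xi(t)|
 +\Big|\theta^{-1/2}B(t)-\int_0^tv\,ds\Big|\ge\eta\Big\},
\]
and a holding control afterwards. Let $G=\{\tau=1\}$. Under the measure for
which $B$ has drift $\theta^{1/2}v$, the probability of $G$ tends to $1$, by
Gronwall's inequality. The Cameron--Martin formula then gives
$P(G)\ge e^{-\theta S-O(\sqrt\theta)}$.

Choose a finite partition $\{t_j\}$ of $[0,1]$ on which the increments of
$S(\cdot)$ are at most $\delta'$. Use Schilder's theorem and the lower
semicontinuity of the action. For small $\eta$ and large $\theta$ they give
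$P(\tau\ge t_j)\le e^{-\theta(S(t_j)-\delta')}$ for each $j$. Consequently
$Ee^{\theta S(\tau)}\le e^{3\theta\delta'}$.

If $\eta$ is small, \eqref{height} shows that $W(Y(t))$ and $l(Y(t),u(t))$ are
at most $h-S+S(\tau)+\delta'$ on $[0,\tau]$, the latter for almost every $t$.
Applying Lemma \ref{hold} at time $\tau$, we obtain
\[
 E\cC\le3e^{\theta(h-S+2\delta')}Ee^{\theta S(\tau)}
 \le e^{\theta(h-S+\delta)}
\]
for large $\theta$. \qed

\medskip
We call this control an \emph{attempt} at the arc, and say that the attempt
succeeds on $G$.

\subsection{Construction of the guide}

The following lemma passes from the guide to the state. It does not use (A3).
Its proof is in the Appendix.

\begin{lem}\label{track}
Let $0\le\kappa<\kappa'$ and $\delta_0,M>0$. There are $R,C>0$ with the
following property. They depend only on these numbers, on the dimensions and
on the $C^1$ bounds of the data. Let $Y$ be an adapted process which satisfies
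\[
 dY=f(Y,u)\,ds+\theta^{-1/2}\tilde\sigma(Y,u)\,dB
\]
on each interval $[k,k+1)$, where $u(s)\in U_\kappa$ and
$|\tilde\sigma-\sigma|\le R$. Suppose that its jumps at integer times are at
most $R/4$ and that $|x-Y(0)|\le R/2$. Then for $\theta,T\ge1$,
\begin{equation}\label{track_est}
 \Psi^{\kappa'}_\theta(x;T)\le e^{\theta\delta_0}
 E\int_0^Te^{\theta l(Y(s),u(s))}ds+CT^2e^{-\theta M}.
\end{equation}
\end{lem}

\noindent\textit{Proof of \eqref{upper}.} Put $c=W^\lambda(x)$. Fix
$\delta_0>0$ and $M>2\lambda+|c|$, and take $R$ from Lemma \ref{track}. Cover
$\T^n$ by closed cubes $K_1,\dots,K_N$ of diameter at most $R/8$, with
$x\in K_1$. Let $W_i=\min_{K_i}W$, attained at $x_i$. With $N$ now fixed, take
any $\delta>0$, and then $\eps>0$ with $2L\eps\le\delta$ and $\eps\le R/24$.

We first select finitely many arcs. For a nonempty set
$A\subset\{1,\dots,N\}$ put
\begin{gather*}
 h(A)=\min\{W(z)\,;\ z\in K_i\cap K_j,\ i\in A,\ j\notin A\},\\
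 F(A)=\min\big\{h(A),\ \lambda+\min_{i\in A}W_i\big\},
\end{gather*}
where $\min\emptyset=\infty$. By connectedness, a continuous path which meets
a cube indexed by $A$ and a cube not indexed by $A$ contains a point at which
$W\ge h(A)$. Hence \eqref{flood} gives
\begin{equation}\label{Fc}
 F(A)\le c\quad\text{if }1\in A .
\end{equation}

Call $A$ \emph{shallow} if $h(A)<\lambda+\min_AW_i$. We claim that for shallow
$A$ there are $i_A\in A$, $j_A\notin A$ and an arc $\xi_A$ of height less than
$h(A)+\delta$, which starts within $\eps$ of $K_{i_A}$ and ends within $\eps$
of $K_{j_A}$. To see this, let $z$ attain $h(A)$. Since $W(z)\ge\min_AW_i$, we
have $\lambda>0$. So $z$ leads to a point $y$ such that either $y=z$ or
\[
 W(y)\le h(A)-\lambda<\min_AW_i .
\]
In both cases $y$ lies in a cube not indexed by $A$. Take arcs
$\xi_1,\dots,\xi_k$ from $z$ to $y$, with heights less than $h(A)+\delta$ and
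gaps at most $\eps$. Assign to each of the points
$z,\xi_1(1),\dots,\xi_{k-1}(1),y$ a cube containing it, with the first index
in $A$ and the last outside $A$. Some consecutive pair of indices goes from
$A$ to its complement. This proves the claim.

Let $S_A$ be the action of $\xi_A$, and put
\[
 p_A=2^{-N}\exp\{-\theta(h(A)+2\delta-S_A-W_{i_A})\}.
\]
The height of $\xi_A$ is at least $W(\xi_A(0))+S_A\ge W_{i_A}-\delta+S_A$.
Thus $p_A\le2^{-N}$, and $\sum_Ap_A\le1$.

We now define $Y$ together with a label at each integer time. The initial
label is $1$. Suppose that the label at time $k$ is $i$. By an independent
random choice, one of the following is done on $[k,k+1)$.
\begin{enumerate}
\item[(i)] For each shallow $A$ with $i_A=i$: with probability $p_A$, put
 $Y(k)=\xi_A(0)$ and attempt $\xi_A$, using Lemma \ref{attempt} with
 $h=h(A)+\delta$.
\item[(ii)] With the remaining probability, put $Y(k)=x_i$ and use a holding
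 control.
\end{enumerate}
After a successful attempt at $\xi_A$ the next label is $j_A$. Otherwise it is
the first index of a cube containing $Y((k+1)-)$. A period with labels $i,j$
at its two ends starts within $\eps$ of $K_i$ and finishes within $2\eps$ of
$K_j$. So the jumps of $Y$ are at most $R/8+3\eps\le R/4$. Also
$|x_\theta-Y(0)|\le R/2$ for large $\theta$.

The labels form a Markov chain, with transition probabilities $P_{ij}$. Let
$E_i$ denote expectation over a period which starts with label $i$. Lemmas
\ref{hold} and \ref{attempt} give, for large $\theta$,
\begin{align}
 E_i\cC&\le2e^{\theta(W_i+\delta)},\label{cost}\\
 P_{i_Aj_A}&\ge2^{-N}e^{-\theta(h(A)-W_{i_A}+3\delta)}
 \qquad(A\text{ shallow}).\label{out}
\end{align}
If the label goes from $i\notin A$ into $A$, then
$\max W(Y)\ge h(A)-2L\eps\ge h(A)-\delta$ during that period. By \eqref{cost}
and Markov's inequality, for every nonempty $A$,
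\begin{equation}\label{in}
 \sum_{j\in A}P_{ij}\le2e^{-\theta(h(A)-W_i-2\delta)},\qquad i\notin A .
\end{equation}

Let $\beta=1-1/T_\theta$ and
$g_i=\sum_{k\ge0}\beta^kP(\text{the label at time $k$ is }i)$. Summing
$g_j=1_{\{j=1\}}+\beta\sum_ig_iP_{ij}$ over $A$, we have
\begin{equation}\label{balance2}
 \frac1{T_\theta}\sum_{i\in A}g_i+\beta\sum_{i\in A,\,j\notin A}g_iP_{ij}
 =1_{\{1\in A\}}+\beta\sum_{i\notin A,\,j\in A}g_iP_{ij}.
\end{equation}
Put $z_i=g_ie^{\theta W_i}$. For large $\theta$ the left side of
\eqref{balance2} is at least
\[
 2^{-N-1}e^{-\theta(F(A)+3\delta)}\min_{i\in A}z_i .
\]
This follows from \eqref{out} if $A$ is shallow, and from the first sum if it
is not. By \eqref{Fc} and \eqref{in}, the right side is at most
\[
 e^{-\theta F(A)}\Big(e^{\theta c}
 +2Ne^{2\theta\delta}\max_{i\notin A}z_i\Big),
\]
where an empty maximum is $0$. Therefore, for large $\theta$,
\[
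 \min_{i\in A}z_i\le e^{6\theta\delta}
 \max\big\{e^{\theta c},\ \max_{i\notin A}z_i\big\}.
\]
Apply this with $A$ equal to the indices of the $k$ largest $z_i$, for
$k=N,N-1,\dots,1$. We obtain $\max_iz_i\le e^{\theta(c+6N\delta)}$. Since
$\beta^k\ge1/4$ for $k\le T_\theta$, \eqref{cost} yields
\[
 E\int_0^{T_\theta}e^{\theta l(Y,u)}ds\le4\sum_ig_iE_i\cC
 \le8Ne^{\theta(c+(6N+1)\delta)} .
\]
By Lemma \ref{track} with $\tilde\sigma=\sigma$, the left side of
\eqref{upper} is at most $c+(6N+1)\delta+\delta_0$. Let $\delta\to0$, then
$\delta_0\to0$, and take the infimum over $W$. \qed

\section{Risk-sensitive limits in the long run}

\noindent\textit{Proof of Theorem \ref{main}.} Part (a) was proved in Sections
3 and 4.

A $\lambda$-recurrent storage function remains one when $\kappa$ is increased.
So $V^\lambda_\kappa$ is nonincreasing in $\kappa$. Adding a segment to the
path in \eqref{flood} shows that $W^\lambda$, and hence $V^\lambda_\kappa$, is
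Lipschitz in $x$ with constant $L$. Let $\mathcal N_\lambda$ be the set of
$\kappa>0$ at which $\kappa\mapsto V^\lambda_\kappa(x)$ is discontinuous for
some rational $x$. It is at most countable. At any other $\kappa>0$ we have
continuity for all $x$. Use \eqref{lower} at $\kappa$, and \eqref{upper} for
the pair $\kappa_1<\kappa$ with $\kappa_1\uparrow\kappa$. This gives
$\theta^{-1}\log\Psi^\kappa_\theta(x_\theta;T_\theta)\to V^\lambda_\kappa(x)$
whenever $x_\theta\to x$, which is (b).

The upper bound in (c) is \eqref{upper}. If the lower bound failed, a diagonal
choice of $\theta\to\infty$ and $\kappa_\theta\downarrow\kappa$ would
contradict \eqref{lower}. \qed

\subsection{Long-run average cost}

For a given initial point, let
\begin{gather*}
 \rho^\kappa_\theta=\inf_{u(\cdot)}\limsup_{T\to\infty}\frac1T
 E\int_0^Te^{\theta l(X(s),u(s))}ds,\\
 \Lambda_\kappa=\inf\{\min W\,;\ W\text{ is a recurrent storage function for }
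 U_\kappa\}.
\end{gather*}

\begin{thm}\label{erg}
Assume \textup{(A1)--(A3)}. If $\lambda>L\sqrt n$, then
$V^\lambda_\kappa\equiv\lambda+\Lambda_\kappa$. For $0\le\kappa<\kappa'$ and
$\kappa_\theta\to\kappa$,
\begin{equation}\label{erg_est}
 \limsup_{\theta\to\infty}\theta^{-1}\log\rho^{\kappa'}_\theta
 \le\Lambda_\kappa\le
 \liminf_{\theta\to\infty}\theta^{-1}\log\rho^{\kappa_\theta}_\theta .
\end{equation}
In particular, $\theta^{-1}\log\rho^\kappa_\theta\to\Lambda_\kappa$ for all
but countably many $\kappa>0$.
\end{thm}
\noindent\textit{Proof.} The oscillation of a storage function is less than
$\lambda$. So $\lambda$-recurrence is the same as recurrence, and
$W^\lambda\equiv\lambda+\min W$. This proves the first assertion. Cutting time
into intervals of length $T$ gives, for every control bound $\kappa$,
\begin{equation}\label{sandwich}
 \min_y\Psi^\kappa_\theta(y;T)\le T\rho^\kappa_\theta
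 \le\max_y\Psi^\kappa_\theta(y;T).
\end{equation}
Take $T=e^{\lambda\theta}$ and apply Theorem \ref{main}(a) along convergent
subsequences of the extremal points. This gives \eqref{erg_est}. The last
assertion holds at each $\kappa>0$ at which the monotone function
$\Lambda_\kappa$ is continuous. \qed

\medskip
Let $\mathcal I_\kappa$ be the set of recurrent storage functions for the cost
$l\equiv0$ which have minimum $0$. It depends only on the dynamics. If
$l=l(x)$, then $W$ is a recurrent storage function exactly when $W\ge l$ and
$W-\min W\in\mathcal I_\kappa$. Hence
\begin{equation}\label{rate}
 \Lambda_\kappa=\inf_{I\in\mathcal I_\kappa}\max_x\{l(x)-I(x)\}.
\end{equation}
This is the formula of Case 2, with the rate function now chosen by the
controller.

\begin{cor}
Assume \textup{(A1)--(A3)}. Let $O\subset\T^n$ be open and nonempty, and put
\[
 p^\kappa_\theta=\inf_{u(\cdot)}\limsup_{T\to\infty}\frac1T
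 \int_0^TP(X(s)\in O)\,ds,\qquad
 \Gamma_\kappa=\sup_{I\in\mathcal I_\kappa}\inf_OI .
\]
Then $\theta^{-1}\log p^\kappa_\theta\to-\Gamma_\kappa$ for all but countably
many $\kappa>0$.
\end{cor}
\noindent\textit{Proof.} Fix $\kappa$ and $M>L\sqrt n$, so that
$M>\Gamma_\kappa$. Let $l_O$ equal $0$ on $O$ and $-M$ elsewhere. Choose
smooth functions with $-M\le l^-\le l_O\le l^+\le0$, such that $l^-=0$ on a
finite $\eps$-dense subset of $O$, and $l^+=-M$ at distance more than $\eps$
from $O$. For every $I\in\mathcal I_\kappa$, both numbers $\max(l^\pm-I)$ are
within $L\eps$ of $-\inf_OI$. Moreover
$e^{\theta l^-}-e^{-\theta M}\le1_O\le e^{\theta l^+}$. Apply \eqref{erg_est}
and \eqref{rate} to $l^\pm$ and let $\eps\to0$. For $\kappa'>\kappa$ we get
\[
 \limsup\theta^{-1}\log p^{\kappa'}_\theta\le-\Gamma_\kappa
 \le\liminf\theta^{-1}\log p^\kappa_\theta .
\]
Since $\Gamma_\kappa$ is monotone, the result follows. \qed

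\subsection{Degenerate noise}

Suppose now that (A3) is dropped. For $\eps>0$, enlarge $\sigma$ to the
$n\times(d+n)$ matrix $\sigma_\eps=(\sigma,\eps\,\mathrm{Id})$, which satisfies
(A3). Let $V^{\lambda,\eps}_\kappa$ be the corresponding function
\eqref{limit}.

\begin{cor}
Assume \textup{(A1)} and \textup{(A2)}, and fix $x$ and $\lambda>0$. For all
but countably many $\kappa>0$, the following two limits exist and are equal:
\[
 \lim_{\theta\to\infty}\theta^{-1}\log
 \Psi^\kappa_\theta(x;e^{\lambda\theta})
 =\lim_{\eps\to0}V^{\lambda,\eps}_\kappa(x).
\]
\end{cor}
\noindent\textit{Proof.} Let $\overline V(\kappa)$ and $\underline V(\kappa)$
be the upper and lower limits of the expression on the left. Take
$\kappa_1<\kappa<\kappa_2$ and $\delta_0>0$. For small $\eps$, Lemma
\ref{track} applies with either of $\sigma_0=(\sigma,0)$, $\sigma_\eps$ for
the state and the other for a guide without jumps. The last term of
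\eqref{track_est} is negligible if $M$ is large. Use the lemma for the pairs
$\kappa_1<\kappa$ and $(\kappa+\kappa_2)/2<\kappa_2$, and Theorem
\ref{main}(a) for $\sigma_\eps$. This gives
\[
 \overline V(\kappa_2)-\delta_0\le V^{\lambda,\eps}_\kappa(x)
 \le\underline V(\kappa_1)+\delta_0
\]
for small $\eps$. In particular
$\overline V(\kappa_2)\le\underline V(\kappa_1)\le\overline V(\kappa_1)$
whenever $\kappa_1<\kappa_2$. The assertion follows at every $\kappa>0$ at
which the monotone function $\overline V$ is continuous. \qed

\section{One-dimensional problems}

On the circle a small additional drift has a small effect on the exponent,
uniformly in $\theta$ and in the horizon. This removes the restriction on
$\kappa$.

\begin{thm}\label{one}
Assume \textup{(A1)--(A3)} and $n=1$. For every $\kappa\ge0$, the uniform
convergence in Theorem \textup{\ref{main}(b)} holds, and
$\theta^{-1}\log\rho^\kappa_\theta\to\Lambda_\kappa$.
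\end{thm}
\noindent\textit{Proof.} Let $\alpha=1/T_\theta$ and
$\Phi^\kappa(x)=\inf E\int_0^\infty e^{-\alpha s+\theta l}ds$. Then
\begin{equation}\label{disc}
 e^{-1}\Psi^\kappa_\theta(x;T_\theta)\le\Phi^\kappa(x)
 \le\Psi^\kappa_\theta(x;\theta^2T_\theta)+e^{-\theta^2+O(\theta)} .
\end{equation}
Under (A3), $\Phi^\kappa$ is a positive $C^2$ solution of the dynamic
programming equation (see \cite[Chap.\,1]{K80})
\begin{equation}\label{dpe}
 \alpha\Phi=\min_{u\in U_\kappa}\{\mathcal L^u\Phi+e^{\theta l(x,u)}\},
 \qquad\mathcal L^u\Phi=\frac{a(x,u)}{2\theta}\Phi''+f(x,u)\Phi' .
\end{equation}
Let $0<\eta\le1$ and $\phi=\Phi^{\kappa+\eta}$. We shall show that
\begin{equation}\label{compare}
 \Phi^\kappa\le e^{C\theta\eta}\phi,
\end{equation}
with $C$ independent of $\theta$, $\alpha$ and $\eta$. Put
$\omega=2\theta\eta/\nu$ and
\[
 g(r)=\exp\big(\omega\,|\{y\in\T\,;\,\phi(y)>r\}|\big),\qquad
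 G(r)=\int_0^rg(s)\,ds .
\]
The function $g$ is nonincreasing and $1\le g\le e^\omega$. Hence $G$ is
concave and $rg(r)\le G(r)\le e^\omega r$ for $r\ge0$.

Fix $x_0$, and put $r_0=\phi(x_0)$ and
$\iota=\operatorname{sign}\phi'(x_0)$. Near $x_0$ we have
\[
 G(\phi(x))\le\psi(x):=G(r_0)
 +g(r_0)\int_{x_0}^xe^{-\omega\iota(y-x_0)}\phi'(y)\,dy .
\]
For $\iota=0$ this is concavity. Otherwise $\phi$ is strictly monotone near
$x_0$. The sets $\{\phi>\phi(y)\}$ and $\{\phi>r_0\}$ are nested, and their
difference contains the open interval between $x_0$ and $y$. So
$g(\phi(y))\le g(r_0)e^{-\omega|y-x_0|}$ where $\phi(y)>r_0$, and
$g(\phi(y))\ge g(r_0)e^{\omega|y-x_0|}$ where $\phi(y)<r_0$. Integration gives
the inequality.

Let $u\in U_{\kappa+\eta}$ attain the minimum in the equation for $\phi$ at
$x_0$, and let $\hat u$ be its projection onto $U_\kappa$. At $x_0$ we have
$\psi'=g(r_0)\phi'$ and $\psi''=g(r_0)(\phi''-\omega|\phi'|)$. By the choice
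of $\omega$,
\[
 \mathcal L^{\hat u}\psi(x_0)\le g(r_0)\mathcal L^u\phi(x_0)
 =g(r_0)\big(\alpha r_0-e^{\theta l(x_0,u)}\big)
 \le\alpha G(r_0)-K^{-1}e^{\theta l(x_0,\hat u)},
\]
where $K=e^{C_1\theta\eta}$ and $C_1$ is a Lipschitz constant of $l$ on
$\T\times U_{\kappa+1}$. Now take $x_0$ to be a minimum point of
$KG(\phi)-\Phi^\kappa$. Then $K\psi-\Phi^\kappa$ has a local minimum at $x_0$,
and \eqref{dpe} gives
\[
 \alpha\Phi^\kappa(x_0)\le K\mathcal L^{\hat u}\psi(x_0)
 +e^{\theta l(x_0,\hat u)}\le\alpha KG(\phi(x_0)).
\]
Thus $\Phi^\kappa\le KG(\phi)\le Ke^\omega\phi$ everywhere, which is
\eqref{compare}.

Combine \eqref{disc} and \eqref{compare} with \eqref{upper} for the horizon
$\theta^2T_\theta$. For $x_\theta\to x$ we obtain
\[
 \limsup\theta^{-1}\log\Psi^\kappa_\theta(x_\theta;T_\theta)
 \le V^\lambda_\kappa(x)+C\eta .
\]
Let $\eta\to0$ and use \eqref{lower}. The assertion about
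$\rho^\kappa_\theta$ follows from \eqref{sandwich}. \qed

\begin{ex}\label{ex}
Recurrence cannot be omitted, even when there is no control. Let $n=1$,
$\kappa=0$, $\sigma=1$ and
\[
 f=-\tfrac12\Pi',\qquad\Pi(x)=2\sin^22\pi x,\qquad l(x)=\sin^2\pi x .
\]
There are two wells, at $0$ and $1/2$, and $H(x,p)=\frac12p(p-\Pi'(x))$. Let
$W_0=\min\{\Pi,1\}$ for $|x|\le1/4$ and $W_0=1$ elsewhere. This is a storage
function, so $\min V_\infty=0$. The invariant density is proportional to
$e^{-\theta\Pi}$, so $\theta^{-1}\log\rho^0_\theta\to\max(l-\Pi)=1$. By
Theorem \ref{one}, $\Lambda_0=1$ and $W_0$ is not recurrent. The infimum
$\Lambda_0$ is attained by $W=1+\Pi$. For this function a noncritical point
leads to itself by sliding down with $v=0$ and climbing back with $v=\Pi'$,
and a critical point does so by staying at rest.
\end{ex}

\appendix
\section{Proof of Lemma \ref{track}}

Lift $Y$ to $\R^n$ so that the bounds on its jumps and on $x-Y(0)$ are kept.
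Choose $\eta\in(0,\kappa'-\kappa]$ so small that, on
$\T^n\times U_{\kappa'}$, changing each of $x$ and $w$ by at most $\eta$
changes $l$ by at most $\delta_0$. Let $K\ge1$ be a constant to be fixed, and
put $R=\eta/K$. For $X$ use the control of $Y$, with $w$ replaced by
$w-K(X-Y)$. Put $z=(X-Y)/R$.

Say that the period $[k,k+1)$ \emph{fails} if $|z|$ reaches $1$ in it, or if
$|z((k+1)-)|>1/4$. The correction $-K(X-Y)$ is dropped from the moment of the
first failure. Before that moment its size is at most $\eta$, so the control
takes values in $U_{\kappa'}$. Every period up to and including the first
failed one starts with $|z|\le1/2$. Since $\sigma$ does not depend on $w$,
before failure we have
\[
 dz=(-Kz+e_1)\,ds+\theta^{-1/2}e_2\,dB,\qquad|e_1|\le C_2|z|,\quad
 |e_2|\le C_2,
\]
with $C_2$ independent of $K$ and $\theta$.

Let $M'=\frac43(M+\max|l|)$, the maximum being over $\T^n\times U_{\kappa'}$,
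and put
\[
 \chi(t,z)=\exp(M'\theta\,16^t|z|^2),\qquad0\le t\le1 .
\]
By It\^o's formula, the drift of $\chi(t,z(k+t))$ is at most
\[
 \chi\cdot\big\{M'\theta\,16^t|z|^2\big(C_3(1+M')-2K\big)+C_3M'\big\},
\]
with $C_3$ independent of $K$ and $\theta$. Fix $K$ with $2K\ge C_3(1+M')$.
Then $e^{-C_3M't}\chi(t,z(k+t))$, stopped when $|z|=1$, is a supermartingale.
Its initial value is at most $e^{M'\theta/4}$, while $\chi\ge e^{M'\theta}$ at
a failure. So the probability of a failure in a period which starts before
time $T$ is at most $(T+1)e^{C_3M'}e^{-3M'\theta/4}$.

On that event the cost is at most $Te^{\theta\max|l|}$. On its complement the
running cost of $X$ is at most $e^{\theta\delta_0}$ times that of $Y$. This
proves \eqref{track_est}. \qed

\end{document}
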